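# A SHORT PROOF OF THE CONVERGENCE BOUND FOR FLEXIBLE CONJUGATE GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Notay's bound on the error reduction in one step of the flexible conjugate gradient method. The setting is the original one: the system matrix $A$ and a reference preconditioner $B$ are symmetric positive definite, the preconditioner is applied with relative error at most $\varepsilon<1$ in the $B$-norm, and the number of retained search directions grows by at most one per step. The proof measures the sum and the difference of two consecutive normalized residuals in two norms. It needs no trial step length, no auxiliary preconditioner, and no prior result on steepest descent. It yields the sharp factor known for inexact steepest descent, from which both of Notay's inequalities follow.

**Key words.** flexible conjugate gradients, variable preconditioning, convergence rate

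**AMS subject classifications.** 65F10, 65F08

## 1. Introduction

Consider a real $n\times n$ linear system

$$A\mathbf u=\mathbf b \tag{1.1}$$

with $A$ symmetric positive definite (SPD). At each step, the preconditioned conjugate gradient method computes $B^{-1}\mathbf r$, where $\mathbf r$ is the current residual and $B$ is an SPD preconditioner. If this computation involves inner iterations, it returns only an approximation $\mathcal B(\mathbf r)$, which need not depend linearly on $\mathbf r$. The flexible conjugate gradient (FCG) method [1, 3, 11] copes with this by explicitly orthogonalizing each search direction against some of its predecessors.

Convergence results for variable preconditioning were obtained by Axelsson and Vassilevski [2] and by Golub and Ye [7]. Notay [11, Theorem 3.1] proved a one-step bound that applies to any relative error $\varepsilon<1$ in the $B$-norm and reduces to the steepest descent bound when $\varepsilon=0$. His proof compares FCG with a step of carefully chosen length, estimates the perturbation terms, and checks the sign of a quadratic polynomial on the spectrum of $B^{-1}A$.

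The best possible factor is also known. It is the steepest descent factor with the condition number multiplied by $(1+\varepsilon)/(1-\varepsilon)$. For inexact steepest descent on quadratic functions, this result is attributed in [12] to Munthe-Kaas [10]. De Klerk, Glineur, and Taylor [6] established it for smooth strongly convex functions by a computer-assisted argument. It transfers to FCG by local optimality. The simplest earlier derivation that we know uses a Householder reflection to represent the inexact step as an exact step with another preconditioner, and then invokes the bound for exact preconditioning; see Knyazev and Lashuk [8] and Uschmajew and Vandereycken [12].

Here we argue directly on two consecutive residuals. In the $A^{-1}$ inner product, their cosine *equals* the error reduction factor. In the $B^{-1}$ inner product, their cosine is at most $\varepsilon$. Comparing the two norms on the sum and on the difference of the normalized residuals then gives the sharp factor in two lines. Our contribution is this proof, not the factor itself.

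In section 2 we recall the algorithm and prove the orthogonality relations we need. Section 3 contains the proof of the bound, the deduction of Notay's inequalities, and a comparison with earlier arguments. Section 4 shows that the bound is attained and that the condition on the truncation parameters cannot be omitted. Conclusions are drawn in section 5. The separate result of [11, section 4] on an equivalent linear operator is not treated.

**Notation.** The matrices $A$ and $B$ are SPD, $\lambda_1$ and $\lambda_n$ are the smallest and largest eigenvalues of $B^{-1}A$, and $\kappa=\lambda_n/\lambda_1$. We write $(\cdot,\cdot)$ for the Euclidean inner product and $\|\mathbf v\|_C=\sqrt{(\mathbf v,C\mathbf v)}$ when $C$ is SPD. The eigenvalues enter only through

$$\lambda_1\|\mathbf v\|_{A^{-1}}^2\;\le\;\|\mathbf v\|_{B^{-1}}^2\;\le\;\lambda_n\|\mathbf v\|_{A^{-1}}^2\qquad\text{for all }\mathbf v\in\mathbb R^n. \tag{1.2}$$

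These are the Rayleigh quotient bounds for $A^{1/2}B^{-1}A^{1/2}$ at the vector $A^{-1/2}\mathbf v$. Apart from the error in $\mathcal B$, all computations are exact.

## 2. Algorithm and basic properties

Let $\mathcal B:\mathbb R^n\to\mathbb R^n$ be any mapping. The number of earlier directions used at step $i$ is an integer $m_i$, with

$$m_0=0,\qquad 0\le m_{i+1}\le m_i+1 . \tag{2.1}$$

This is the standing assumption of [11, section 2]. It covers steepest descent, the untruncated method, truncation, restarting, and the mixed strategy of [11].

**ALGORITHM 2.1 (FCG).** Choose $\mathbf u_0$ and set $\mathbf r_0=\mathbf b-A\mathbf u_0$. For $i=0,1,\dots$, compute

$$
\begin{aligned}
\mathbf w_i&=\mathcal B(\mathbf r_i),\\
\mathbf d_i&=\mathbf w_i-\sum_{k=i-m_i}^{i-1}\frac{(\mathbf w_i,A\mathbf d_k)}{(\mathbf d_k,A\mathbf d_k)}\,\mathbf d_k,\\
\alpha_i&=(\mathbf d_i,\mathbf r_i)/(\mathbf d_i,A\mathbf d_i),\\
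\mathbf u_{i+1}&=\mathbf u_i+\alpha_i\mathbf d_i,\\
\mathbf r_{i+1}&=\mathbf r_i-\alpha_iA\mathbf d_i .
\end{aligned}
$$

We say that step $i$ is *reached* if $\mathbf d_0,\dots,\mathbf d_{i-1}$ are nonzero. Since $\mathbf r_i=A(\mathbf u-\mathbf u_i)$, we have $\|\mathbf u-\mathbf u_i\|_A=\|\mathbf r_i\|_{A^{-1}}$. The following relations are standard (see, e.g., [8, Lemma 3.2]), and we prove them for completeness.

**LEMMA 2.2.** *Assume (2.1) and let step $i$ be reached. Then $(\mathbf r_i,\mathbf d_i)=(\mathbf r_i,\mathbf w_i)$. If $\mathbf d_i\ne0$, then also*

$$(\mathbf r_{i+1},\mathbf w_i)=0,\qquad (\mathbf r_{i+1},A^{-1}\mathbf r_i)=\|\mathbf r_{i+1}\|_{A^{-1}}^2 . \tag{2.2}$$

*Proof.* We show by induction that, after step $i$, the vectors $\mathbf d_{i-m_i},\dots,\mathbf d_i$ are pairwise $A$-orthogonal and are orthogonal to $\mathbf r_{i+1}$.

The directions $\mathbf d_k$ with $i-m_i\le k<i$ are pairwise $A$-orthogonal and orthogonal to $\mathbf r_i$. Indeed, there are none if $i=0$, and otherwise the induction hypothesis applies because $i-m_i\ge i-1-m_{i-1}$. The formula for $\mathbf d_i$ therefore gives $(\mathbf r_i,\mathbf d_i)=(\mathbf r_i,\mathbf w_i)$ and $(\mathbf d_k,A\mathbf d_i)=0$, whence $(\mathbf d_k,\mathbf r_{i+1})=0$. The choice of $\alpha_i$ gives $(\mathbf d_i,\mathbf r_{i+1})=0$, which completes the induction.

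Both $\mathbf w_i$ and $A^{-1}(\mathbf r_i-\mathbf r_{i+1})=\alpha_i\mathbf d_i$ lie in the span of $\mathbf d_{i-m_i},\dots,\mathbf d_i$. They are thus orthogonal to $\mathbf r_{i+1}$, which is (2.2). ∎

## 3. Convergence analysis

With the exact preconditioner, one step multiplies the $A$-norm of the error by at most $(\kappa-1)/(\kappa+1)$. The next theorem contains this classical fact as the case $\varepsilon=0$, and its proof does not use it.

**THEOREM 3.1.** *Let $A$ and $B$ be SPD and assume (2.1). Suppose that Algorithm 2.1 reaches step $i$ with $\mathbf r_i\ne0$, and that*

$$\frac{\|\mathcal B(\mathbf r_i)-B^{-1}\mathbf r_i\|_B}{\|B^{-1}\mathbf r_i\|_B}\;\le\;\varepsilon\;<\;1. \tag{3.1}$$

*Then $\mathbf d_i\ne0$ and*

$$\frac{\|\mathbf u-\mathbf u_{i+1}\|_A}{\|\mathbf u-\mathbf u_i\|_A}\;\le\;\frac{K-1}{K+1},\qquad\text{where}\quad K=\kappa\,\frac{1+\varepsilon}{1-\varepsilon}. \tag{3.2}$$

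*Proof.* By (3.1) and the Cauchy–Schwarz inequality,

$$(\mathbf v,\,B^{-1}\mathbf r_i-\mathbf w_i)\;\le\;\varepsilon\,\|\mathbf v\|_{B^{-1}}\|\mathbf r_i\|_{B^{-1}}\qquad\text{for all }\mathbf v. \tag{3.3}$$

Taking $\mathbf v=\mathbf r_i$ shows that $(\mathbf r_i,\mathbf d_i)=(\mathbf r_i,\mathbf w_i)>0$, so $\mathbf d_i\neq0$.

Let $\rho$ be the left-hand side of (3.2). We may assume $\mathbf r_{i+1}\ne0$, and set

$$\mathbf x=\frac{\mathbf r_i}{\|\mathbf r_i\|_{A^{-1}}},\qquad \mathbf y=\frac{\mathbf r_{i+1}}{\|\mathbf r_{i+1}\|_{A^{-1}}},\qquad s=\|\mathbf x\|_{B^{-1}}^2+\|\mathbf y\|_{B^{-1}}^2 .$$

The second relation in (2.2) says that $(\mathbf y,A^{-1}\mathbf x)=\rho$, so that $\|\mathbf x\pm\mathbf y\|_{A^{-1}}^2=2(1\pm\rho)$. The first relation, together with (3.3) for $\mathbf v=\mathbf y$, gives

$$2\,(\mathbf y,B^{-1}\mathbf x)\;\le\;2\varepsilon\,\|\mathbf x\|_{B^{-1}}\|\mathbf y\|_{B^{-1}}\;\le\;\varepsilon s. \tag{3.4}$$

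Hence, by (1.2),

$$
\begin{aligned}
2\lambda_1(1+\rho)\;&\le\;\|\mathbf x+\mathbf y\|_{B^{-1}}^2\;\le\;(1+\varepsilon)\,s,\\
2\lambda_n(1-\rho)\;&\ge\;\|\mathbf x-\mathbf y\|_{B^{-1}}^2\;\ge\;(1-\varepsilon)\,s\;>\;0 .
\end{aligned}\tag{3.5}
$$

Dividing the first line by the second yields $(1+\rho)/(1-\rho)\le K$, which is (3.2). ∎

To recover the form in which the bound is stated in [11], it only remains to compare constants.

**COROLLARY 3.2** (Notay [11, Theorem 3.1]). *Under the assumptions of Theorem 3.1,*

$$\frac{\|\mathbf u-\mathbf u_{i+1}\|_A}{\|\mathbf u-\mathbf u_i\|_A}\;\le\;\sqrt{1-\frac{4\kappa(1-\varepsilon)^2}{\big(\kappa+\varepsilon^2(\kappa-1)+(1-\varepsilon)^2\big)^2}}\;\le\;\frac{\kappa\,\frac{1+\varepsilon}{1-\varepsilon}\,\frac{(1+\varepsilon^2)^2}{1-\varepsilon^2}-1}{\kappa\,\frac{1+\varepsilon}{1-\varepsilon}\,\frac{(1+\varepsilon^2)^2}{1-\varepsilon^2}+1}. \tag{3.6}$$

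*Proof.* The function $g(z)=(z-1)/(z+1)$ increases for $z\ge1$, and $h(z)=\sqrt{1-4\kappa(1-\varepsilon)^2/z^2}$ increases for $z\ge2\sqrt\kappa\,(1-\varepsilon)$. Since $g(z)^2=1-4z/(z+1)^2$,

$$g\!\left(\frac{\kappa c^2}{(1-\varepsilon)^2}\right)=h\!\left(\kappa c+\frac{(1-\varepsilon)^2}{c}\right)\qquad\text{for }c\ge1. \tag{3.7}$$

Let $D=\kappa+\varepsilon^2(\kappa-1)+(1-\varepsilon)^2$. Then

$$\kappa+(1-\varepsilon)^2\;\le\;D\;=\;\kappa(1+\varepsilon^2)+1-2\varepsilon\;\le\;\kappa(1+\varepsilon^2)+\frac{(1-\varepsilon)^2}{1+\varepsilon^2},$$

because the last fraction equals $1-2\varepsilon/(1+\varepsilon^2)$. Apply $h$ and use (3.7) with $c=1$ and $c=1+\varepsilon^2$. As $K\le\kappa/(1-\varepsilon)^2$, we obtain

$$g(K)\;\le\;g\!\left(\frac{\kappa}{(1-\varepsilon)^2}\right)\;\le\;h(D)\;\le\;g\!\left(\frac{\kappa(1+\varepsilon^2)^2}{(1-\varepsilon)^2}\right).$$

The first term is the bound in (3.2), and the last two are the bounds in (3.6). ∎

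Assumption (3.1) concerns step $i$ alone. As in [11], the value $\varepsilon=\varepsilon_i$ may change from step to step, and no accuracy is required at the earlier steps.

Let us now compare the argument with the proof by reflection. That proof starts from the same orthogonality relations and then has four stages.

1. Local optimality bounds the new error by $\|\mathbf u-\mathbf u_i-\alpha\mathbf w_i\|_A$ for every $\alpha$ [8, Corollary 3.4].
2. One constructs a $B$-orthogonal reflection $H$ with $\mathbf w_i=(I+\varepsilon'H)B^{-1}\mathbf r_i$, where $\varepsilon'$ is the actual relative error. See [12, Lemma 4.1] and [8, Lemma 2.3]; the latter paper credits Neymeyr.
3. One checks that $M=(I+\varepsilon'H)B^{-1}A$ is $A$-self-adjoint, with spectrum in $[(1-\varepsilon)\lambda_1,(1+\varepsilon)\lambda_n]$.
4. One applies the steepest descent bound. This is in turn proved by the Kantorovich inequality, or by choosing $\alpha$ and computing $\|I-\alpha M\|_A$ from the spectrum.

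The proof of Theorem 3.1 has none of these stages. Besides (1.2), the only general inequalities it uses are Cauchy–Schwarz and $2ab\le a^2+b^2$. The exact and inexact cases are settled by the same two lines (3.5).

Finally, the ingredients have precedents. The cosine estimate in (3.4) is one of the five inequalities combined in the proof of [6, Theorem 5.1]. The identity behind it also occurs, for untruncated FCG, in the proof of [11, Theorem 4.1]. The relation between angles in two inner products is the subject of the generalized Wielandt inequality of Bauer and Householder [4], and (3.5) amounts to a direct proof of the real case needed here. Lin and Sinnamon [9] prove that inequality by simultaneous diagonalization in a plane and a monotonicity argument, and they describe its equality cases through the sum and difference of the normalized vectors. Testing a two-sided norm estimate on $\mathbf x\pm\mathbf y$ is a familiar polarization device; see, e.g., [5, Lemma 2.1]. The factors $1\pm\varepsilon$ arise as they do from the strengthened Cauchy–Schwarz inequality in block diagonal preconditioning [1].

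## 4. Examples

Both examples have $n=2$ and $B=I$.

**4.1. A problem for which the bound is attained.** Sharpness is known for inexact steepest descent [6, Example 5.2], and it is quickly verified. Given $\kappa\ge1$ and $0\le\varepsilon<1$, take

$$A=\operatorname{diag}(1,\kappa),\qquad \mathcal B(\mathbf v)=\operatorname{diag}(1-\varepsilon,\,1+\varepsilon)\,\mathbf v,\qquad \mathbf r_0=\big(\sqrt{1+\varepsilon},\,\sqrt{1-\varepsilon}\,\big)^T .$$

The relative error in (3.1) equals $\varepsilon$, and

$$\alpha_0=\frac{2}{(1-\varepsilon)(K+1)},\qquad \mathbf r_1=\frac{K-1}{K+1}\,\big(\sqrt{1+\varepsilon},\,-\sqrt{1-\varepsilon}\,\big)^T .$$

Thus (3.2) is an equality for $i=0$, and no smaller bound depending only on $\kappa$ and $\varepsilon$ is valid.

**4.2. A problem with inadmissible truncation parameters.** Condition (2.1) is not repeated in the statement of [11, Theorem 3.1], but the proof given there relies on it through [11, (2.3)]. It cannot be omitted. Take $A=\operatorname{diag}(1,3)$, $\mathcal B(\mathbf v)=\mathbf v$, $\mathbf r_0=(1,1)^T$, and $(m_0,m_1,m_2)=(0,0,2)$. Then

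$$\mathbf d_0=\mathbf r_0,\qquad \mathbf d_1=\mathbf r_1=\tfrac12(1,-1)^T,\qquad \mathbf r_2=\tfrac14(1,1)^T,\qquad \mathbf d_2=\mathbf r_2-\tfrac14\mathbf d_0+\tfrac14\mathbf d_1=\tfrac14\mathbf d_1 .$$

Hence $\alpha_2=0$ and the error ratio at step 2 is $1$, whereas the bounds in (3.6) equal $1/2$ for $\kappa=3$ and $\varepsilon=0$.

## 5. Conclusions

For SPD matrices $A$ and $B$, under the truncation condition (2.1) and the accuracy condition (3.1), the one-step convergence bound for FCG follows from two orthogonality relations and from the norm equivalence (1.2) applied to two vectors. This proves Notay's theorem for all $0\le\varepsilon<1$, with the sharp constant. It also explains the form of the effective condition number: in (3.5), the left inequalities contribute $\kappa$ and the right ones contribute $(1+\varepsilon)/(1-\varepsilon)$. Like the original result, the bound is local and does not describe the acceleration that orthogonalization may bring over several steps.

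## References

[1] O. Axelsson, *Iterative Solution Methods*, Cambridge University Press, Cambridge, UK, 1994.

[2] O. Axelsson and P. S. Vassilevski, *A black box generalized conjugate gradient solver with inner iterations and variable-step preconditioning*, SIAM J. Matrix Anal. Appl., 12 (1991), pp. 625–644.

[3] O. Axelsson and P. S. Vassilevski, *Variable-step multilevel preconditioning methods. I. Self-adjoint and positive definite elliptic problems*, Numer. Linear Algebra Appl., 1 (1994), pp. 75–101.

[4] F. L. Bauer and A. S. Householder, *Some inequalities involving the euclidean condition of a matrix*, Numer. Math., 2 (1960), pp. 308–311.

[5] E. J. Candès, *The restricted isometry property and its implications for compressed sensing*, C. R. Math. Acad. Sci. Paris, 346 (2008), pp. 589–592.

[6] E. de Klerk, F. Glineur, and A. B. Taylor, *On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions*, Optim. Lett., 11 (2017), pp. 1185–1199.

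[7] G. H. Golub and Q. Ye, *Inexact preconditioned conjugate gradient method with inner-outer iteration*, SIAM J. Sci. Comput., 21 (1999), pp. 1305–1320.

[8] A. V. Knyazev and I. Lashuk, *Steepest descent and conjugate gradient methods with variable preconditioning*, SIAM J. Matrix Anal. Appl., 29 (2008), pp. 1267–1280.

[9] M. Lin and G. Sinnamon, *The generalized Wielandt inequality in inner product spaces*, arXiv:1201.6294, 2012.

[10] H. Munthe-Kaas, *The Convergence Rate of Inexact Preconditioned Steepest Descent Algorithm for Solving Linear Systems*, Tech. report NA-87-04, Stanford University, Stanford, CA, 1987.

[11] Y. Notay, *Flexible conjugate gradients*, SIAM J. Sci. Comput., 22 (2000), pp. 1444–1460.

[12] A. Uschmajew and B. Vandereycken, *A note on the optimal convergence rate of descent methods with fixed step sizes for smooth strongly convex functions*, J. Optim. Theory Appl., 194 (2022), pp. 364–373.
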